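# A Short Proof of the Laplacian Controllability of Chained Antiregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connect $n$ copies of the $k$-vertex antiregular graph in a chain, with an edge from the terminal vertex of each copy to a degree-repeating vertex of the next. Hsu and Yang showed that this graph has distinct Laplacian eigenvalues and is Laplacian controllable from a degree-repeating vertex of the first copy. (For $k\le 3$ the vertices are chosen so that the chain is a path controlled from one end.) They also showed that controllability survives if the input is moved to one more vertex attached there. We give a short proof of these results that computes neither the eigenvalues nor the eigenvectors of the antiregular graph. It uses only that this graph arises from a smaller one by adding an isolated vertex and then a dominating vertex. The proof remains valid when the smaller graph is replaced by any graph that is Laplacian controllable from one vertex, with that vertex taking the place of the degree-repeating one.

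## 1. Introduction

In a network running the consensus protocol, a signal applied to one agent reaches the others only through local interactions. Whether this signal can steer the whole network depends on the connection graph and on the agent chosen [1]. By the Popov-Belevitch-Hautus (PBH) test, it can do so exactly when no Laplacian eigenvector vanishes at that agent. The condition is readily checked when all eigenvectors are known, as for paths [2] and antiregular graphs [3]. Paths have a large diameter, however, and antiregular graphs have a vertex adjacent to all others. This has motivated the study of graphs assembled from smaller controllable pieces [4, 5, 6].

Hsu and Yang [6] considered a chain of identical antiregular graphs, in which the terminal vertex of each is joined to a degree-repeating vertex of the next. They proved that its Laplacian eigenvalues are distinct and that it is controllable from a degree-repeating vertex of the first graph, or from one more vertex attached there [6, Theorem 3.6, Corollaries 3.7 and 3.9]. Their proof starts from an explicit eigenbasis of the antiregular graph. Eigenvalues that the chain shares with that graph are handled by Weyl's inequalities and two min-max estimates. The other eigenvalues are handled by a row reduction that depends on the parity of the number of vertices.

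The shortest earlier proof known to us is that of Hsu [5, Lemmas 3.6–3.8]. It uses a rank computation in place of the min-max estimates, but it also needs the explicit eigenbasis, the division of the eigenvalues into two classes, and the row reduction. That paper further treats links leaving the dominating vertex and other control vectors, which we do not consider.

The contribution of this note is a proof that needs none of these three ingredients. Suppose an eigenvector of the chain, with eigenvalue $\lambda$, vanishes at the input vertex. Let $a$ be its value at the first dominating vertex, and let $f$ be its difference across the first link. If each graph in the chain has $k\ge3$ vertices, a few lines of computation give
$$f=\lambda(k-\lambda)a\qquad\text{and}\qquad af=0 .$$
These identities lead to $a=0$, and the eigenvector then vanishes on the whole first graph. The controllability of a single antiregular graph is not assumed, since it comes out of the same induction. The argument also applies to blocks built on any graph that is controllable from one vertex, and to blocks built on different such graphs if their Laplacian spectra are nested. We have not found these two extensions in the literature.

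Several ideas are taken from earlier work. Propagating a zero along the chain, one block at a time, is the strategy of [5, 6]. The recursive description of antiregular graphs is classical [7], as is the behavior of Laplacian eigenvectors under unions and joins [8]. The effect of these operations on controllability is studied in [3, 9, 10, 11], and we claim no novelty for the case of a single block. The step that shortens the proof is the derivation of $af=0$, in which a vector computed from the first block is tested against the equations of the second.

Section 2 collects the notation and the PBH test. Section 3 gives the proof, followed by the extension to different blocks and an example. Section 4 concludes the paper.

## 2. Preliminaries

All graphs are finite and simple, and all vectors are real. We write $\mathbf x(v)$ for the entry of $\mathbf x$ at vertex $v$, $\mathbf 1$ for the vector of ones, and $\mathbf e_v$ for the standard basis vector at $v$. A vertex is *terminal* if it has exactly one neighbor, and *dominating* if it is adjacent to all other vertices. A connected graph is *antiregular* if exactly one pair of its vertices have equal degree. These two vertices are called *degree-repeating*.

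Let $\mathcal N_v$ be the set of neighbors of $v$. The Laplacian matrix $\mathcal L$ of a graph is symmetric and satisfies $\mathcal L\mathbf 1=\mathbf 0$. The relation $\mathcal L\mathbf x=\lambda\mathbf x$ means that
$$\sum_{u\in\mathcal N_v}\bigl(\mathbf x(v)-\mathbf x(u)\bigr)=\lambda\,\mathbf x(v)\tag{1}$$
for every vertex $v$. We call (1) the *equation at $v$*. The Laplacian eigenvalues of an $m$-vertex graph with edge set $E$ lie in $[0,m]$, because
$$0\le\mathbf x^T\mathcal L\mathbf x=\sum_{\{u,v\}\in E}(\mathbf x(u)-\mathbf x(v))^2\le\sum_{u<v}(\mathbf x(u)-\mathbf x(v))^2=m\,\mathbf x^T\mathbf x-(\mathbf 1^T\mathbf x)^2.\tag{2}$$

A graph is *(Laplacian) controllable from vertex $r$* if the system
$$\dot{\mathbf x}=-\mathcal L\mathbf x+\mathbf e_r u(t)$$
is controllable. For the symmetric matrix $\mathcal L$, the PBH test takes the following form.

**Theorem 2.1** (cf. [12, p. 145]). *A graph is controllable from $r$ if and only if, for every real $\lambda$, the conditions $\mathcal L\mathbf x=\lambda\mathbf x$ and $\mathbf x(r)=0$ imply $\mathbf x=\mathbf 0$.*

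An eigenspace of dimension at least two contains a nonzero vector that vanishes at $r$. Hence a graph that is controllable from one vertex has distinct Laplacian eigenvalues.

## 3. Main Results

For each $k\ge2$ there is exactly one antiregular graph on $k$ vertices, up to isomorphism [7]. We denote it by $A_k$ and number its vertices $1,\dots,k$ as in [6], so that
$$\text{distinct vertices $i$ and $j$ are adjacent if and only if } i+j\le k+1.\tag{3}$$
Vertex $1$ is dominating and vertex $k$ is terminal. The degree-repeating vertices are $\kappa:=\lceil k/2\rceil$ and $\kappa+1$. We let $A_1$ be a single vertex, and for every $k\geq1$ we call $\kappa$ the *root* of $A_k$.

Let $G_n^k$ consist of $n$ copies of $A_k$, with vertex $k$ of each copy except the last joined to the root of the next copy. Its Laplacian matrix is
$$I_n\otimes\mathcal L(A_k)+\sum_{p=1}^{n-1}(\mathbf e_{pk}-\mathbf e_{pk+\kappa})(\mathbf e_{pk}-\mathbf e_{pk+\kappa})^T,$$
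which is the matrix studied in [6]. For $k\ge4$, interchanging $\kappa$ and $\kappa+1$ is an automorphism of $A_k$ that fixes vertex $k$. Either degree-repeating vertex may then serve as the root in each copy. For $k\le3$, the graph $G_n^k$ is a path that starts at the first root.

For $k\geq3$, delete vertices $1$ and $k$ from $A_k$ and lower the remaining labels by one. By (3) the result is $A_{k-2}$, and the root of $A_k$ becomes the root of $A_{k-2}$. This suggests the following construction.

Let $H$ be any graph with $m\ge1$ vertices, Laplacian matrix $L$ and a chosen root $r$. Put $k:=m+2$. For $p=1,\dots,n$, the $p$th *block* consists of a copy $H_p$ of $H$, with root $r_p$, and two new vertices $d_p$ and $t_p$. The vertex $d_p$ is joined to $t_p$ and to every vertex of $H_p$. Joining $t_p$ to $r_{p+1}$ for each $p<n$ gives a graph $C_n(H)$. In particular,
$$G_n^k=C_n(A_{k-2})\qquad(k\ge3).\tag{4}$$

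**Lemma 3.1.** *Let $H$ be controllable from $r$, and let $\mathcal L$ be the Laplacian matrix of $C_n(H)$. If $\mathcal L\mathbf x=\lambda\mathbf x$ and $\mathbf x(r_1)=0$, then $\mathbf x$ vanishes on the first block and, when $n\ge2$, at $r_2$.*

**Proof.** Let $\mathbf y$ be the restriction of $\mathbf x$ to $H_1$, let $a:=\mathbf x(d_1)$, and let $s$ be the sum of $\mathbf x$ over the first block. Put $f:=\mathbf x(t_1)-\mathbf x(r_2)$ if $n\ge2$, and $f:=0$ if $n=1$.

The equation at $d_1$ reads $ka-s=\lambda a$. When the equations at all vertices of the first block are added, the edges inside the block cancel and leave $f=\lambda s$. Thus
$$s=(k-\lambda)a,\qquad f=\lambda(k-\lambda)a.\tag{5}$$

With $M:=L-(\lambda-1)I$, the equations on $H_1$ read
$$M\mathbf y=a\mathbf 1.\tag{6}$$
Define $\mathbf w:=L\mathbf y$. Since $L$ commutes with $M$, $L\mathbf 1=\mathbf 0$ and $\mathbf y(r)=0$, equation (6) gives
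$$M\mathbf w=\mathbf 0,\qquad \mathbf w^T\mathbf 1=0,\qquad \mathbf w(r)=(\lambda-1)\mathbf y(r)+a=a.\tag{7}$$
If $n\ge2$, the restriction $\mathbf y'$ of $\mathbf x$ to $H_2$ satisfies
$$M\mathbf y'=\mathbf x(d_2)\mathbf 1+f\mathbf e_r.\tag{8}$$
Multiplying (8) on the left by $\mathbf w^T$, and using (7) and the symmetry of $M$, we obtain
$$af=0.\tag{9}$$
This also holds for $n=1$, where $f=0$.

Suppose $a\ne0$. By (5) and (9), $\lambda\in\{0,k\}$, so $\lambda-1\in\{-1,m+1\}$. By (7), however, $\mathbf w$ is nonzero and $\lambda-1$ is an eigenvalue of $L$. This contradicts (2).

Hence $a=0$, and $s=f=0$ by (5). Now (6) says that $L\mathbf y=(\lambda-1)\mathbf y$. As $\mathbf y(r)=0$ and $H$ is controllable from $r$, we get $\mathbf y=\mathbf 0$. Finally, $s=0$ gives $\mathbf x(t_1)=0$, and for $n\geq2$ the equality $f=0$ gives $\mathbf x(r_2)=0$. ∎

**Theorem 3.2.** *If $H$ is controllable from $r$, then $C_n(H)$ is controllable from $r_1$ for every $n\ge1$.*

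**Proof.** We use Theorem 2.1 and induction on $n$. Let $\mathcal L\mathbf x=\lambda\mathbf x$ and $\mathbf x(r_1)=0$. By Lemma 3.1, $\mathbf x$ vanishes on the first block, which settles the case $n=1$. If $n\ge2$, it vanishes at both ends of the edge $\{t_1,r_2\}$, so this edge contributes nothing to the equation at $r_2$. The restriction of $\mathbf x$ to the other blocks therefore satisfies the equations of $C_{n-1}(H)$ and vanishes at its first root. It is zero by the induction hypothesis. ∎

**Corollary 3.3** ([6, Theorem 3.6 and Corollary 3.7]). *For all $k,n\ge1$, the graph $G_n^k$ is controllable from the root of its first copy of $A_k$, and its Laplacian eigenvalues are distinct.*

**Proof.** We use induction on $k$. For $k\le2$ the graph is a path that starts at the first root. If $\mathbf x$ satisfies (1) and vanishes at the first $i$ vertices of a path, the equation at the $i$th vertex makes it vanish at the next one. The path is thus controllable from its first vertex.

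For $k\ge3$, the graph $A_{k-2}=G_1^{k-2}$ is controllable from its root by the induction hypothesis, so (4) and Theorem 3.2 apply. Distinctness of the eigenvalues follows from the remark after Theorem 2.1. ∎

It remains to append one more vertex. The next fact is known [6, Corollary 3.9], and we include a direct proof.

**Lemma 3.4.** *Let $G$ be controllable from $r$, and attach a new vertex $o$ to $r$. The resulting graph is controllable from $o$.*

**Proof.** Let $\mathbf x$ satisfy (1) on the new graph, with $\mathbf x(o)=0$. The equation at $o$ gives $\mathbf x(r)=0$, so the new edge contributes nothing to the equation at $r$. The restriction of $\mathbf x$ to $G$ then satisfies the equations of $G$ and vanishes at $r$. Hence it is zero. ∎

**Corollary 3.5.** *For all $k,n\ge1$, the $(kn+1)$-vertex graph obtained by attaching a new vertex to the first root of $G_n^k$ is controllable from the new vertex.*

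This completes the proof of the results of Hsu and Yang. They also ask in [6, Section 4] what happens when the antiregular graphs have different sizes. A small change in the derivation of (9) gives a partial answer.

**Theorem 3.6.** *Let $H_1,\dots,H_n$ be graphs such that each $H_p$ is controllable from a vertex $r_p$. Suppose that, for each $p<n$, every Laplacian eigenvalue of $H_p$ is a Laplacian eigenvalue of $H_{p+1}$. Then the chain built as above, with $H_p$ in the $p$th block, is controllable from $r_1$.*

**Proof.** Follow the proof of Lemma 3.1 with $H=H_1$. Only the derivation of (9) used that $H_2$ is a copy of $H_1$, and (9) is trivial unless $n\ge2$ and $a\ne0$. In that case $\mathbf w$ is an eigenvector of $L$ for $\lambda-1$. This eigenvalue is nonzero, since
$$0<\mathbf w^T\mathbf w=\mathbf y^TL\mathbf w=(\lambda-1)\mathbf y^T\mathbf w.$$
By hypothesis, the Laplacian matrix $L'$ of $H_2$ has an eigenvector $\mathbf w'$ for the same eigenvalue. It is orthogonal to $\mathbf 1$, and $\mathbf w'(r_2)\ne0$ by Theorem 2.1. Equation (8) now holds with $L'-(\lambda-1)I$ in place of $M$ and $r_2$ in place of $r$. Multiplying it by $\mathbf w'^T$ gives $f=0$, so (9) holds. The rest of Lemma 3.1 and the induction in Theorem 3.2 are unchanged. ∎

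**Corollary 3.7.** *Let $k_1,\dots,k_n\ge3$, and join vertex $k_p$ of $A_{k_p}$ to the root of $A_{k_{p+1}}$ for each $p<n$. Suppose that for each $p<n$ one of the following holds:*

1. *$k_{p+1}=k_p$;*
2. *$k_p$ is odd and $k_{p+1}=k_p+1$;*
3. *$k_{p+1}\ge2k_p-1$.*

*Then the resulting graph is controllable from the root of $A_{k_1}$.*

**Proof.** Put $m_p:=k_p-2$. Each $H_p:=A_{m_p}$ is controllable from its root by Corollary 3.3. The set of Laplacian eigenvalues of $A_m$ is $\{0,1,\dots,m\}\setminus\{\lceil m/2\rceil\}$ [13]. In all three cases $m_{p+1}\ge m_p$, and $\lceil m_{p+1}/2\rceil$ either equals $\lceil m_p/2\rceil$ or exceeds $m_p$. The spectra are therefore nested, and Theorem 3.6 applies. ∎

**Example 3.1.** The second block cannot be left out of the argument. For $k=4$ and $n\ge2$, assign the values $1,0,-1,1$ to vertices $1,2,3,4$ of the first copy of $A_4$, and the value $-2$ to $r_2$. All equations on the first block then hold with $\lambda=3$, although the value at the root is $0$. Here $a=1$, $f=3$ and $\mathbf w=[\,1\ \ {-1}\,]^T$. Identity (9) shows that these values cannot be continued over a second copy of $A_4$.

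They can be continued if the second graph is $A_2$. The vector $[\,1\ \ 0\ \ {-1}\ \ 1\ \ {-2}\ \ 1\,]^T$ is a Laplacian eigenvector of the resulting six-vertex graph, which is therefore not controllable from its first root. This is the uncontrollable interconnection mentioned in [6, Section 4].

## 4. Conclusions and Future Works

We have derived the controllability of a chain of identical antiregular graphs, and the distinctness of its Laplacian eigenvalues, from the identities (5) and (9). Apart from the PBH test, the proof uses only the recursive structure of antiregular graphs and the elementary bound (2). It extends to blocks built on any graph that is controllable from its root, and to sequences of such graphs with nested Laplacian spectra. The conditions in Corollary 3.7 are only claimed to be sufficient, while Example 3.1 shows that some sequences of antiregular graphs fail. We leave open the determination of all sequences of sizes that give a controllable chain.
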